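\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A speed limit for the over-relaxed Sinkhorn algorithm]{The over-relaxed
Sinkhorn algorithm, hyperbolic Monge-Amp\`ere equations and a speed limit for
parabolic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At entropic regularization $1/k$ the Sinkhorn algorithm on the torus is known
to follow the parabolic optimal transport equation with time step $1/k$. We ask
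how far this step can be enlarged by over-relaxation with a fixed parameter
$\omega$, and show that the largest stable step is of order $(k\log k)^{-1/2}$.
Write $2-\omega=\gamma\sqrt{k^{-1}\log k}$ and let $\Sigma$ be the maximal speed
of the transport maps along the parabolic flow. If $\gamma>\Sigma/\pi$, the
iterates converge smoothly to the flow, from any smooth strictly quasi-convex
initial potential. They are described to nearly order $1/k$ by a damped
hyperbolic Monge-Amp\`ere equation. If $\gamma<\Sigma/(2\pi)$, which includes the
classical scaling $2-\omega\asymp k^{-1/2}$, then a resonance amplifies errors
smaller than any power of $1/k$ until the derivatives of the iterates blow up.
\end{abstract}

\maketitle

\section{Introduction}

Berman \cite{ber} showed that the Sinkhorn algorithm, with entropic
regularization parameter $1/k$, is a scheme with time step $1/k$ for a parabolic
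equation of Monge-Amp\`ere type. This explains why it takes about $k$ iterations
to approach the optimal transport potential. A popular remedy is
over-relaxation \cite{tcdp,pcvs}. Close to the fixed point its effect is
described by the classical linear theory \cite{yo}. But the parabolic equation
describes the potentials at distance of order one from the fixed point, where
the scaling vectors are wrong by exponentially large factors and the linear
theory does not apply.

The question studied here is \emph{how fast over-relaxation can drive the
Sinkhorn algorithm along the parabolic flow}. The linear theory suggests time
steps of order $k^{-1/2}$. We will show that the true limit is smaller by a
factor $\sqrt{\log k}$ and determine its constant up to a factor two. The
obstruction is caused by the motion of the transport map, so it is invisible at
the fixed point.

\subsection{Background and setup}

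\subsubsection{The Sinkhorn iteration and parabolic optimal transport}

Let $\mu=e^{-f}dx$ and $\nu=e^{-g}dy$ be probability measures on
$T^n=\R^n/\Z^n$, with $f,g\in C^\infty(T^n)$. We denote by $\mu^{(k)}$ and
$\nu^{(k)}$ the probability measures with weights proportional to $e^{-f}$ and
$e^{-g}$ on a uniform grid of edge-length at most $k^{-1/2-\eta_0}$, for a fixed
$\eta_0>0$. The choice $\mu^{(k)}=\mu$, $\nu^{(k)}=\nu$ is also allowed. As in
\cite[Section 6.2]{ber} we use the heat kernel
\[
\mathcal K(x,y):=(k/2\pi)^{n/2}\sum_{p\in\Z^n}e^{-k|x+p-y|^2/2}
\]
and set, for any measure in the role of $\mu$,
\[
T_\mu u(y):=k^{-1}\log\int\mathcal K(x,y)e^{-ku(x)}\mu(dx).
\]
The Sinkhorn algorithm is the iteration of $S:=T_{\nu^{(k)}}T_{\mu^{(k)}}$.

A function $u$ is \emph{strictly quasi-convex} if $H_u:=I+\nabla^2u>0$. Then
$F_u(x):=x+\nabla u(x)$ is a diffeomorphism of $T^n$. Its inverse $G_u$ equals
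$F_{u^c}$, where $u^c(y):=\sup_{x\in\R^n}(-|x-y|^2/2-u(x))$. Throughout the paper
we fix a smooth strictly quasi-convex function $u_0$, for example $u_0=0$. Let
$u_t$ be the solution, starting at $u_0$, of the parabolic optimal transport
equation
\begin{equation}\label{eq:par}
\dot u_t=D(u_t),\qquad D(u):=\log\det H_u+f-g\circ F_u .
\end{equation}
By \cite[Prop.~4.5]{ber}, which builds on \cite{ki,ksw}, $u_t$ exists for all
$t\geq0$, is bounded in every $C^r(T^n)$, satisfies $H_{u_t}\geq cI$ for some
$c>0$ and converges to an optimal transport potential $u_\infty$, with
$D(u_\infty)=0$. We define the \emph{speed} of the flow by
\[
\Sigma:=\sup_{[0,\infty[\times T^n}|\nabla\dot u_t|_{u_t},\qquad
|\xi|_u^2:=H_u^{-1}\xi\cdot\xi .
\]
Note that $\nabla\dot u_t$ is the velocity of the map $F_{u_t}$. Since
$\int e^{D(u)}\mu=1$, the speed vanishes only when $u_0$ is already optimal.

\subsubsection{Over-relaxation}

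Given $\omega\in[1,2[$, the \emph{over-relaxed Sinkhorn iteration} is defined by
$u_0^{(k)}=u_0$, $v_0^{(k)}=T_{\mu^{(k)}}u_0$ and
\begin{equation}\label{eq:sor}
\begin{aligned}
u_{m+1}^{(k)}&=(1-\omega)u_m^{(k)}+\omega T_{\nu^{(k)}}v_m^{(k)},\\
v_{m+1}^{(k)}&=(1-\omega)v_m^{(k)}+\omega T_{\mu^{(k)}}u_{m+1}^{(k)}.
\end{aligned}
\end{equation}
On the grid this amounts to raising the row and column correction factors to the
power $\omega$. The formulas also extend the iterates to smooth functions on
$T^n$. The relevant time step turns out to be
\[
\tau:=\frac{\omega}{(2-\omega)k}.
\]

In order to discuss stability, call a family of functions \emph{negligible} if
all its $C^r$-norms are $O(k^{-N})$ for every $N$, uniformly in $m$. An
\emph{approximate orbit} is a family of finite sequences
$(u_m^{(k)},v_m^{(k)})$ of smooth functions satisfying the initial conditions
and the equations \eqref{eq:sor} up to negligible errors.

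\subsection{Main results}

We write $\osc u:=\sup u-\inf u$.

\begin{thm}\label{thm:conv}
(Below the speed limit). Fix $\gamma>\Sigma/\pi$ and $A>0$ and set
\[
\omega=2-\gamma\sqrt{k^{-1}\log k},\quad\text{so that}\quad
\tau\sim\frac{2}{\gamma\sqrt{k\log k}} .
\]
Then, for $k$ large and all $m$ such that $m\tau\leq A\log k$,
\[
\osc\big(u_m^{(k)}-u_{m\tau}\big)\leq\frac{C}{\log k},\qquad
\sup_{T^n}\big|u_m^{(k)}-u_{m\tau}\big|\leq C\frac{1+m\tau}{\log k},
\]
and all spatial derivatives of positive order of $u_m^{(k)}-u_{m\tau}$ and of
$v_m^{(k)}-u_{m\tau}^c$ tend to zero uniformly. More precisely, for any $r$ and
$\varepsilon>0$,
\[
\big\|u_m^{(k)}-\U_{m\tau}\big\|_{C^r}\leq C_{r,\varepsilon}k^{-1+\varepsilon},
\]
where $\U_t$ is the global smooth solution of the damped hyperbolic
Monge-Amp\`ere equation
\begin{equation}\label{eq:hyp}
\kappa\Big(\ddot\U-\tfrac12|\nabla\dot\U|_\U^2\Big)+\dot\U=D(\U),\qquad
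\U_0=u_0,\quad\dot\U_0=0,\qquad\kappa:=k\tau^2/4 .
\end{equation}
The same statements hold for every approximate orbit, and any two approximate
orbits differ by a negligible amount in this range of $m$.
\end{thm}

The initial potential is not assumed to be close to $u_\infty$, and the parameter
$\omega$ is never adjusted during the iteration. The following consequence
should be compared with \cite[Cor.~1.3]{ber}, where $O(k\log k)$ iterations give
an error $O(k^{-1}\log k)$.

\begin{cor}\label{cor:alg}
(Constructive approximation). Let $\omega$ be as in Theorem \ref{thm:conv}. For
any $N$ there is a constant $A$ such that, after
\[
m_k=\lfloor A\tau^{-1}\log k\rfloor=O\big(k^{1/2}(\log k)^{3/2}\big)
\]
iterations, the function $u:=u_{m_k}^{(k)}$ satisfies $\osc(u-u_\infty)\leq C/k$.
Moreover, the measure
\[
e^{-ku(x)-kT_{\mu^{(k)}}u(y)}\mathcal K(x,y)\,\mu^{(k)}\otimes\nu^{(k)}
\]
has marginals $(1+O(k^{-N}))\mu^{(k)}$ and $\nu^{(k)}$.
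\end{cor}

The next result shows that the logarithm in the choice of $\omega$ is needed for
\emph{all} non-stationary data.

\begin{thm}\label{thm:inst}
(Above the speed limit). Let $0<\gamma<\Sigma/(2\pi)$ and let $\omega=\omega_k$
be any sequence such that
\[
0<2-\omega\leq\gamma\sqrt{k^{-1}\log k}.
\]
Then there is an approximate orbit, of length $O(\sqrt{k\log k})$, such that
\[
\limsup_{k\to\infty}\,\max_m\Big(\|\nabla^ru_m^{(k)}\|_\infty+
\|\nabla^rv_m^{(k)}\|_\infty\Big)=\infty
\]
for every integer $r\geq5/2+n/8$. In particular, one can take $r=3$ when
$n\leq4$.
\end{thm}

Here is a heuristic explanation of the threshold. The operator $T_\mu$ averages
over a Gaussian window of width about $k^{-1/2}$. During one iteration the window
moves by up to $d=\Sigma\tau\sqrt k$ times its width. An oscillation whose
wavelength is equal to this displacement is met in the same phase at each
iteration, and the alternating updates then reinforce each other. The Gaussian
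average weakens this resonance by the factor $e^{-2\pi^2/d^2}$, which has to
compete with the damping $2-\omega\approx k^{-1/2}$. The two balance when
$\gamma=\Sigma/\pi$.

\subsection{Relation to previous results}

\subsubsection{Scaling limits}

The proof for $\omega=1$ in \cite{ber} rests on the fact that the iteration
preserves order, and hence does not increase distances in the sup-norm. This
fails for $\omega>1$. Our substitute is an energy estimate, in which the
entropic transport plan is replaced by a \emph{signed} measure adapted to the
velocity of the transport map. Further scaling limits for $\omega=1$ have been
obtained by Deb, Kim, Pal and Schiebinger \cite{dkps} and, on a fixed finite set,
by Wang \cite{wa}. We are not aware of a previous result of this kind for the
over-relaxed iteration.

\subsubsection{Over-relaxation and acceleration}

Thibault, Chizat, Dossal and Papadakis \cite{tcdp} computed the local rate of
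\eqref{eq:sor}. The locally optimal parameter is $2/(1+\sqrt{\eta})$, where
$\eta$ is the spectral gap of the Sinkhorn iteration at its fixed point. For a
gap of order $1/k$ this parameter lies in the range of Theorem \ref{thm:inst}.
They also observed that a fixed $\omega$ may fail to converge, and proved
convergence when $\omega$ is adapted so as to decrease a Lyapunov function.
Lehmann, von Renesse, Sambale and Uschmajew \cite{lrsu} proved convergence from
every starting point when $\omega<2/(1+\Lambda)$, where $\Lambda$ is the Birkhoff
contraction ratio. In the present setting this forces $\omega-1$ to be
exponentially small in $k$. Modin \cite{mo} interprets $\omega$ as the step size
of a splitting method, at fixed $k$. Other ways of accelerating the algorithm
include momentum \cite{cx} and $\epsilon$-scaling \cite{sc}. We make no claim that
Corollary \ref{cor:alg} improves on them.

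\subsubsection{Difference schemes}

The idea of viewing linear over-relaxation as a damped wave equation is due to
Garabedian \cite{ga}. His scaling corresponds to keeping $\kappa$ fixed in
\eqref{eq:hyp}, and Theorem \ref{thm:inst} shows that it is unstable for the
Sinkhorn algorithm. Without the damping and the gradient term, and with $f=g=0$,
equation \eqref{eq:hyp} is a reduction of the hyperbolic geometric flow of Kong
and Liu \cite{kl}. To pass from linear stability to non-linear convergence we use
Strang's method of high order approximate solutions \cite{st}. Modified energies
and step size resonances are familiar in the numerical analysis of oscillatory
problems; see \cite[Ch.~XIII]{hlw} and \cite{wh}.

\subsection{Organization}

Section \ref{sec:prel} fixes the notation and states two analytic results, which
are proved in the appendices. In Section \ref{sec:approx} we derive the equation
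\eqref{eq:hyp} and construct a smooth approximate orbit. Section \ref{sec:conv}
shows that this orbit is stable when $\gamma>\Sigma/\pi$, and Section
\ref{sec:inst} that it is unstable when $\gamma<\Sigma/(2\pi)$. Section
\ref{sec:out} describes what is left open.

\section{General setup and preliminaries}\label{sec:prel}

\subsection{Notation}

We will use the parameters
\[
h:=k^{-1/2},\quad\delta:=2-\omega,\quad\theta:=1-\delta,\quad
\ell:=\tau/h=\omega h/\delta,\quad\Gamma:=1/\ell .
\]
Thus $\kappa=\ell^2/4$, and $\ell\sim2/(\gamma\sqrt{\log k})$ in Theorem
\ref{thm:conv}. With $w_{2m}:=u_m^{(k)}$ and $w_{2m+1}:=v_m^{(k)}$ the iteration
reads
\begin{equation}\label{eq:w}
w_{j+1}+\theta w_{j-1}=\omega T_jw_j,\qquad j\geq1,
\end{equation}
where $T_j$ is $T_{\mu^{(k)}}$ for $j$ even and $T_{\nu^{(k)}}$ for $j$ odd.
Besides $t$ we use the \emph{fast time} $s:=2t/\ell$. The index $j$ corresponds
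to $s=jh$, that is, to $t=j\tau/2$. Dots denote $t$-derivatives and primes denote
$s$-derivatives.

For a family of functions on $T^n$ the symbols $O(\cdot)$ and $o(\cdot)$ refer to
\emph{every} $C^r$-norm. The bounds are uniform in time and are required for
$k\geq k_r$. For a kernel $p(y,z)$ on $T^n\times\R^n$ they refer to every
seminorm $\sup(1+|z|)^r|\partial_{y,z}^\alpha p|$. A family $u$ is called
\emph{tame} if $\nabla u=O(1)$ and $H_u\geq cI$ for a fixed $c>0$. In that case
$u^c$ is tame as well. Given a diffeomorphism $G$ and a kernel $p$ we set
\[
\Op(G,p)a(y):=\int_{\R^n}p(y,z)\,a(G(y)+hz)\,dz .
\]
The centered Gaussian density with covariance matrix $K$ is denoted by
$\mathsf g_K$.

\subsection{The Laplace method}

The following lemma is proved in Appendix \ref{app:A}. It applies equally to
$\nu$.

\begin{lem}\label{lem:lap}
Let $u$ be tame.
\begin{enumerate}
\item There is an expansion to all orders
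$T_\mu u\sim u^c+\sum_{l\geq1}k^{-l}\mathcal B_l(u)\circ G_u$. Here
$\mathcal B_1(u)=-f-\frac12\log\det H_u$, and the other $\mathcal B_l(u)$ are
polynomials in $H_u^{-1}$ and the derivatives of $f$ and $H_u$.
\item For any $a\in C(T^n)$,
\[
T_\mu(u+a)-T_\mu u=k^{-1}\log P_u(e^{-ka}),\qquad P_u=\Op(G_u,p_u),
\]
where $p_u(y,\cdot)$ is a probability density,
$p_u=\mathsf g_{\nabla G_u}+O(h)$ and
$|\partial^\alpha p_u|\leq C_\alpha e^{-|z|^2/C}$.
\item If $k\|a\|_\infty\leq1$ and $T$ is $T_\mu$ or $T_{\mu^{(k)}}$, then
$\|(h\nabla)^r(T(u+a)-Tu)\|_\infty\leq C_r\|a\|_\infty$ for all $r$.
\item If $\|(h\nabla)^ra\|_\infty\leq C_r/k$ for all $r\geq0$, then
$T_{\mu^{(k)}}(u+a)-T_\mu(u+a)$ is negligible, with bounds which depend on $a$
only through the constants $C_r$.
\end{enumerate}
\end{lem}

In particular, as in \cite[Prop.~4.3]{ber}, a tame family satisfies
\begin{equation}\label{eq:cons}
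Su-u=k^{-1}D(u)+O(k^{-2}).
\end{equation}

\subsection{The hyperbolic equation}

We first recall a consequence of the Krylov-Safonov Harnack inequality \cite{ks}
and Duhamel's formula. Let $L=a^{ij}\partial_i\partial_j+b^i\partial_i$ be
uniformly elliptic on $T^n$, with bounded time-dependent coefficients. If
$\dot z=Lz+\phi$, then
\begin{equation}\label{eq:osc}
\osc z(t)\leq Ce^{-2\lambda t}\osc z(0)
+C\int_0^te^{-2\lambda(t-t_1)}\|\phi(t_1)\|_\infty dt_1,
\end{equation}
where $C$ and $\lambda\in\,]0,1/2]$ only depend on $n$, the ellipticity and the
bounds on the coefficients. The next proposition is proved in Appendix
\ref{app:B}.

\begin{prop}\label{prop:hyp}
For $\kappa$ small, equation \eqref{eq:hyp} has a smooth solution $\U$ on
$[0,\infty[\times T^n$. As $\kappa\to0$ the following holds.
\begin{enumerate}
\item The family $\U$ is tame, $\kappa\ddot\U=O(1)$ and
\begin{gather*}
\nabla(\U-u_t)=o(1),\qquad\dot\U=(1-e^{-t/\kappa})\dot u_t+o(1),\\
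\osc(\U-u_t)\leq C\kappa,\qquad|\U+\kappa\dot\U-u_t|\leq C\kappa t .
\end{gather*}
\item There is a $\lambda>0$ with the following property. Call a family $\phi$
\emph{moderate} if, for all $r\geq0$ and $i\geq1$, there is a $C$ such that
\[
\|\phi\|_{C^r}\leq\kappa^{-C},\qquad
\|\partial_t^i\phi\|_{C^r}\leq\kappa^{-C}e^{-\lambda t}
\]
for $\kappa$ small. Then $\nabla\U$ and $\dot\U$ are moderate. Moreover, let
$\mathcal L$ be the linearization of \eqref{eq:hyp} at $\U$. If $\mathcal Lw$ is
moderate and each $C^r$-norm of $w(0)$ and $\dot w(0)$ is bounded by a power of
$1/\kappa$, then $\nabla w$ and $\dot w$ are moderate.
\end{enumerate}
\end{prop}

\section{Construction of a smooth approximate orbit}\label{sec:approx}

The construction in this section works on both sides of the speed limit.

\begin{prop}\label{prop:app}
Assume that $\Gamma\to\infty$ and $\Gamma\leq C\sqrt{\log k}$. There are tame
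families $U(s)$ and $V(s)$, defined for $0\leq t\leq(\log k)^2$, such that
\[
W_j:=U(jh)\quad(j\text{ even}),\qquad W_j:=V(jh)\quad(j\text{ odd})
\]
is an approximate orbit. The functions $U-\U$ and $V-\U^c$, and all their
$s$-derivatives, are $O(k^{-1+\varepsilon})$ for any $\varepsilon>0$. Moreover,
\begin{gather}
U'=O(\ell),\qquad U''=O(1),\qquad V-U^c=O(h^2),\label{eq:UV}\\
\|\nabla U'\|_\infty+\|\nabla V'\|_\infty\leq ke^{-\lambda t}.\label{eq:decay}
\end{gather}
If instead $\Gamma$ is bounded, then tame families $U$ and $V$ defining an
approximate orbit exist on a fixed interval $0\leq s\leq s_*$. All their
$s$-derivatives are $O(1)$, $V-U^c=O(h^2)$ and $U'=sD(u_0)+O(s^2+h^2)$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:lap}(4) we may work with $T_\mu$ and $T_\nu$.

\emph{Step 1: The formal equation.}

We look for $U$ and $V$ such that $\mathcal MV=T_\mu U$ and
$\mathcal MU=T_\nu V$ for all $s$, where
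\[
\mathcal M:=\omega^{-1}\big(e^{h\partial_s}+\theta e^{-h\partial_s}\big)
=\cosh(h\partial_s)+\Gamma h\sinh(h\partial_s).
\]
Regard $\Gamma$ as an independent parameter and expand in $\epsilon:=h^2$. Then
$\mathcal M=1+\epsilon\mathcal M_1+\cdots$, with
$\mathcal M_1=\frac12\partial_s^2+\Gamma\partial_s$, is invertible as a formal
series. By a \emph{local expression} in $U$ we mean a polynomial in $\Gamma$ and
the $(s,x)$-derivatives of $U$ of positive order, whose coefficients are smooth
functions of $(x,\nabla U,H_U)$. Differentiating the Legendre transform gives
\begin{equation}\label{eq:leg}
(U^c)'\circ F_U=-U',\quad G_U'\circ F_U=-H_U^{-1}\nabla U',\quad
(U^c)''\circ F_U=-U''+|\nabla U'|_U^2 .
\end{equation}
More generally, by the chain rule, every derivative of positive order of $U^c$,
or of a local expression composed with $G_U$, is a local expression composed with
$G_U$. By Lemma \ref{lem:lap}(1) the first equation is thus equivalent to
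\begin{equation}\label{eq:V}
V=U^c+\sum_{l\geq1}\epsilon^l\mathcal C_l(U)\circ G_U,\qquad
\mathcal C_1(U)=-f-\tfrac12\log\det H_U-(\mathcal M_1U^c)\circ F_U,
\end{equation}
where the $\mathcal C_l$ are local expressions. Now apply Lemma \ref{lem:lap}(1)
to $T_\nu V$ and Taylor expand at $U^c$. Since
$H_{U^c}\circ F_U=H_U^{-1}$, we get
\[
T_\nu V=U+\epsilon\big(-\mathcal C_1(U)-g\circ F_U+\tfrac12\log\det H_U\big)
+\cdots,
\]
where the higher coefficients are again local expressions. In view of
\eqref{eq:leg} the second equation, divided by $\epsilon$, becomes
\begin{equation}\label{eq:formal}
U''-\tfrac12|\nabla U'|_U^2+2\Gamma U'-D(U)=\sum_{l\geq1}\epsilon^l\mathcal D_l(U)
\end{equation}
with local expressions $\mathcal D_l$. The vanishing of the left hand side is
equation \eqref{eq:hyp}, written in the fast time.

\emph{Step 2: Solving order by order.}

The initial conditions are $U(0)=u_0$ and $V(h)=T_\mu u_0=\mathcal MV(0)$. Since
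$e^{h\partial_s}-\mathcal M=(2\theta/\omega)\sinh(h\partial_s)$, the second one
holds if $h^{-1}\sinh(h\partial_s)V=0$ at $s=0$. By \eqref{eq:leg} and
\eqref{eq:V} this takes the form $U'=\sum_{l\geq1}\epsilon^l\mathcal I_l(U)$ at
$s=0$, with local expressions $\mathcal I_l$.

Insert $U=\U+\sum_{l\geq1}\epsilon^lU_l$. At order $l$ we get the linear
hyperbolic problem
\[
\mathcal LU_l=\phi_l,\qquad U_l(0)=0,\qquad U_l'(0)=\psi_l(0).
\]
Here $\phi_l$ and $\psi_l$ are polynomials in $\Gamma$ and the derivatives of
positive order of $\U,U_1,\dots,U_{l-1}$, with coefficients smooth in
$(x,\nabla\U,H_\U)$. Moderate families form an algebra which contains $\Gamma$
and these coefficients. It is stable under differentiation and under composition
with $G_\U$. Hence $\nabla U_l$ and $\dot U_l$ are moderate, by Proposition
\ref{prop:hyp}(2) and induction. The coefficient $V_l$ of $\epsilon^l$ in
\eqref{eq:V} is $-U_l\circ G_\U$ plus a moderate family, so $\nabla V_l$ and
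$\dot V_l$ are moderate too. In particular, for $t\leq(\log k)^2$ each derivative
of $U_l$ and $V_l$, including that of order zero, is bounded by a power of
$\log k$.

\emph{Step 3: Summation.}

Truncate both series at $l=l_k$. We let $l_k\to\infty$ so slowly that, for terms
and derivatives of order at most $l_k$, all the bounds of Step 2 hold with the
powers of $\kappa^{-1}$ and $\log k$ replaced by $k^{1/4}$. The resulting
functions $U$ and $V$ differ from their $N$th partial sums by $O(k^{-N})$, with
all derivatives. By Taylor's formula and Lemma \ref{lem:lap}(1) they satisfy the
equations and the initial conditions up to negligible errors. The bounds on
$U-\U$ and $V-\U^c$ follow, and so does \eqref{eq:decay}. Next,
$\U'=\ell\dot\U/2=O(\ell)$ and $\U''=\kappa\ddot\U=O(1)$. This gives the first two
bounds in \eqref{eq:UV}. They imply that $\mathcal C_1(U)=O(1)$, which gives the
third one.

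Finally, if $\Gamma$ is bounded we let $\U$ be the local solution in the fast
time. By the local existence theorem recalled in Appendix \ref{app:B} it exists,
with uniform bounds, on a fixed interval. There all $U_l$ and $V_l$ are bounded
with all derivatives, and $\U'(0)=0$, $\U''(0)=D(u_0)$. The rest of the argument
is unchanged.
\end{proof}

From now on we write $F_s:=F_{U(s)}$ and $G_s:=G_{U(s)}$. We let $P_j$ be the
operator $P_{W_j}$ of Lemma \ref{lem:lap}(2), formed with $\mu$ for $j$ even and
with $\nu$ for $j$ odd. Since $G_{V(s)}=F_s+O(h^2)$ we have, at $s=jh$,
\begin{equation}\label{eq:P}
P_j=\begin{cases}
\Op\big(G_s,\mathsf g_{\nabla G_s}+O(h)\big),&j\text{ even},\\
\Op\big(F_s,\mathsf g_{\nabla F_s}+O(h)\big),&j\text{ odd}.
\end{cases}
\end{equation}
After multiplying the $j$th perturbation by $(-1)^j$, the linearization of
\eqref{eq:w} along $W_j$, for the measures $\mu$ and $\nu$, becomes
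$a_{j+1}+\theta a_{j-1}=\omega P_ja_j$.

\section{Convergence towards the parabolic optimal transport equation}
\label{sec:conv}

In this section $\omega$ is as in Theorem \ref{thm:conv}.

\subsection{A signed transport plan}

At a fixed point the linearized iteration decreases the energy
$\int(a(x)-\varphi(y))^2d\pi$, where $\pi$ is the entropic transport plan. Along
$W_j$ the plan moves by a fraction $O(\ell)$ of its width at each step. This is
far more than the damping $\delta$ can absorb. We therefore look for a moving
signed measure whose \emph{average over two consecutive half-integer times} is
the plan.

Fix $\vartheta_0<\pi/2$ such that $2\vartheta_0\gamma>\Sigma$. Take an even
function $\chi\in C_c^\infty(]-\pi/2,\pi/2[)$ equal to one on
$[-\vartheta_0,\vartheta_0]$, and set $\psi:=1-\chi+\chi/\cos$. Given a positive
definite matrix $K$ and $b\in\R^n$, define $\mathsf q_{K,b}$ by its Fourier
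transform:
\[
\widehat{\mathsf q}_{K,b}(\xi):=e^{-K\xi\cdot\xi/2}\,\psi(b\cdot\xi/2).
\]
This is a real Schwartz function with integral one. It depends smoothly on
$(K,b)$, it is even in $b$ and $\mathsf q_{K,0}=\mathsf g_K$. Let
$\mathsf q[G_s]$ be the kernel obtained by taking $K=\nabla G_s(y)$ and
$b=G_s'(y)$, and define $\mathsf q[F_s]$ in the same way. By \eqref{eq:UV} we have
$G_s'=O(\ell)$ and $G_s''=O(1)$. Since $\partial_b\mathsf q_{K,b}$ vanishes at
$b=0$, it follows that
\begin{equation}\label{eq:q}
\mathsf q[G_s]=\mathsf g_{\nabla G_s}+O(\ell),\qquad
\partial_s\mathsf q[G_s]=O(\ell),
\end{equation}
and likewise for $F_s$. The assumption $\gamma>\Sigma/\pi$ is only needed for the
next lemma.

\begin{lem}\label{lem:nonres}
(Non-resonance). We have
\[
\mathsf q[G_s](y,z-G_s'/2)+\mathsf q[G_s](y,z+G_s'/2)
=2\mathsf g_{\nabla G_s}(z)+O(h),
\]
and the same holds with $F_s$ in place of $G_s$.
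\end{lem}

\begin{proof}
The Fourier transform of the error is
$2e^{-K\xi\cdot\xi/2}(\psi\cos-1)(b\cdot\xi/2)$. It vanishes unless
$|b\cdot\xi|\geq2\vartheta_0$, in which case
$K\xi\cdot\xi\geq4\vartheta_0^2/(K^{-1}b\cdot b)$. For both $G_s$ and $F_s$,
formula \eqref{eq:leg} and Propositions \ref{prop:hyp} and \ref{prop:app} give
\[
K^{-1}b\cdot b=|\nabla U'|_U^2\leq\frac{\ell^2}{4}(\Sigma^2+o(1))
\leq\frac{\Sigma^2+o(1)}{\gamma^2\log k}.
\]
Hence $K\xi\cdot\xi\geq(1+c)\log k$ on the support, for some $c>0$. There the
Gaussian factor, multiplied by any fixed polynomial, is at most $Ck^{-1/2}$. This
bounds all the seminorms.
\end{proof}

Define a signed measure $\sigma_s$ on $T^n\times T^n$ and a quadratic form $E_s$
by
\begin{gather*}
\int\Phi\,d\sigma_s:=\iint\Phi(G_s(y)+hz,y)\,\mathsf q[G_s](y,z)\,dz\,dy,\\
E_s(a,\varphi):=\int(a(x)-\varphi(y))^2d\sigma_s .
\end{gather*}
We will only use that the density of $\sigma_s$ in the variables $(y,z)$ can be
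written as $\rho_s(y)q_s(y,z)$, where $\rho_s\geq c>0$ and
\begin{equation}\label{eq:dis}
\begin{gathered}
\rho_s=O(1),\qquad\partial_s\rho_s=O(\ell),\\
\int q_s\,dz=1,\qquad q_s=\mathsf q[G_s]+O(h),\qquad\partial_sq_s=O(\ell).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:sym}
The same measure $\sigma_s$ also satisfies \eqref{eq:dis} when $x$ and $y$ are
interchanged and $G_s$ is replaced by $F_s$.
\end{lem}

\begin{proof}
Write $x=G_s(y)+hz$ and $y=F_s(x)+h\tilde z$. Then $dy\,dz=dx\,d\tilde z$ and
\[
z=-\int_0^1\nabla G_s\big(F_s(x)+\varsigma h\tilde z\big)\tilde z\,d\varsigma .
\]
In particular $|z|$ is comparable to $|\tilde z|$. By \eqref{eq:q} and the chain
rule, the density in the variables $(x,\tilde z)$ is $O(1)$ and its
$s$-derivative is $O(\ell)$. With $H:=\nabla F_s(x)$ it is equal to
\[
\mathsf q[G_s](F_s(x),-H^{-1}\tilde z)+O(h)
=\det H\cdot\mathsf q[F_s](x,\tilde z)+O(h).
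\]
The last identity is checked on the Fourier side, using
$HG_s'(F_s(x))=-F_s'(x)$. Now take $\rho_s$ to be the integral of the density over
$\tilde z$, which is $\det H+O(h)$.
\end{proof}

\subsection{Linear stability}

For a function $a$ on $T^n$, with mean value $\bar a$, set
\[
[a]^2:=\sum_{\xi\in2\pi\Z^n}\min(1,h^2|\xi|^2)\,|\hat a(\xi)|^2 .
\]
By Plancherel's formula $\|a-\bar a\|_2\leq h^{-1}[a]$ and
\begin{equation}\label{eq:planch}
\begin{gathered}
\|a(\cdot+hz)-a\|_2\leq(2+|z|)[a],\\
\iint_{|z_1|,|z_2|\leq1}\|a(\cdot+hz_1)-a(\cdot+hz_2)\|_2^2\,dz_1dz_2\geq c[a]^2 .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:energy}
For $k$ large, $E_s(a,\varphi)\geq c([a]^2+[\varphi]^2)$. If $s=jh$ with $j\geq2$
even and $\varphi_+=-\theta\varphi_-+\omega P_ja$, then
\[
E_{s+h/2}(a,\varphi_+)\leq(1+C\tau)\,E_{s-h/2}(a,\varphi_-).
\]
For $j$ odd the same holds with the roles of the two arguments interchanged.
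\end{lem}

\begin{proof}
By Lemma \ref{lem:sym} and formula \eqref{eq:P} it is enough to prove the lower
bound by $c[a]^2$ and to treat $j$ even, using only \eqref{eq:dis}. Set
$\mathcal R_s:=\Op(G_s,q_s)$. Since $\int q_sdz=1$, expanding the square gives
\[
E_s(a,\varphi)=\mathcal V_s(a)+\int(\varphi-\mathcal R_sa)^2\rho_s\,dy .
\]
After the change of variables $y=F_s(x)$ the first term is
\begin{gather*}
\mathcal V_s(a)=\frac12\iiint\big(a(x+hz_1)-a(x+hz_2)\big)^2
\Omega_s\,dx\,dz_1dz_2,\\
\Omega_s:=q_s(F_s(x),z_1)\,q_s(F_s(x),z_2)\,\rho_s(F_s(x))\det\nabla F_s(x).
\end{gather*}

\emph{Step 1: The first term is positive and varies slowly.}

By \eqref{eq:q} and \eqref{eq:dis}, $\Omega_s$ is a positive Gaussian in
$(z_1,z_2)$ plus a kernel which is $O(\ell)$. Moreover,
$\partial_s\Omega_s=O(\ell)$. Since $\ell\to0$ and $h\ell=\tau$, the inequalities
\eqref{eq:planch} give
\[
\mathcal V_s(a)\geq c[a]^2,\qquad
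|\mathcal V_{s+h/2}(a)-\mathcal V_{s-h/2}(a)|\leq C\tau[a]^2 .
\]

\emph{Step 2: The second term is damped.}

Write $\mathcal R_\pm:=\mathcal R_{s\pm h/2}$. Then
\begin{gather*}
\varphi_+-\mathcal R_+a=-\theta(\varphi_--\mathcal R_-a)+\mathcal Ea,\\
\mathcal E:=(2P_j-\mathcal R_+-\mathcal R_-)-\delta(P_j-\mathcal R_-).
\end{gather*}
Since $G_{s\pm h/2}=G_s\pm hG_s'/2+O(h^2)$, we have
\[
\mathcal R_\pm=\Op\big(G_s,\ \mathsf q[G_s](y,z\mp G_s'/2)+O(h)\big).
\]
By Lemma \ref{lem:nonres} the first bracket in $\mathcal E$ therefore has kernel
$O(h)$. The second one has kernel $O(\ell)$, and $\delta\ell=\omega h$. Thus
$\mathcal E=\Op(G_s,O(h))$. Moreover $\mathcal E1=0$, so we may subtract
$a(G_s(y))$ under the integral. Then \eqref{eq:planch} yields
$\|\mathcal Ea\|_2\leq Ch[a]$. Since $\theta+\delta=1$, convexity gives the
point-wise bound
\[
(\varphi_+-\mathcal R_+a)^2\leq\theta(\varphi_--\mathcal R_-a)^2
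+\delta^{-1}(\mathcal Ea)^2 .
\]
Finally, $h^2/\delta\leq\tau$ and $\rho_{s+h/2}\leq(1+C\tau)\rho_{s-h/2}$.
Integrating and using Step 1 proves the lemma.
\end{proof}

\begin{prop}\label{prop:stab}
Given $A$ there is an $N_0$ such that the following holds for $k$ large. Assume
that $j_1\tau\leq3A\log k$ and that
$a_{j+1}+\theta a_{j-1}=\omega P_ja_j+e_j$ for $1\leq j<j_1$. Then
\[
\max_{j\leq j_1}\|a_j\|_\infty\leq k^{N_0}\mathsf e,\qquad
\mathsf e:=\|a_0\|_\infty+\|a_1\|_\infty+\max_j\|e_j\|_\infty .
\]
\end{prop}

\begin{proof}
The form $E_s$ is non-negative, so its square root is a seminorm. It is dominated
by a constant times the sup-norm. Let $\mathcal N_j$ be its value at
$s=(j+\frac12)h$ on the pair formed by $a_j$ and $a_{j+1}$, with the even index
placed first. By Lemma \ref{lem:energy},
\[
\mathcal N_j\leq(1+C\tau)\mathcal N_{j-1}+C\mathsf e .
\]
Since $j_1\leq k$ and $e^{Cj_1\tau}\leq k^{3AC}$, we get $[a_j]\leq k^C\mathsf e$.
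Here and below $C$ may depend on $A$. The integral kernel of $P_j$ on the torus is
bounded by $Ch^{-n}$, and hence $\|P_ja_j-\bar a_j\|_\infty\leq k^C\mathsf e$.
Integrating the recursion now gives
\[
|(\bar a_{j+1}-\bar a_j)-\theta(\bar a_j-\bar a_{j-1})|\leq k^C\mathsf e .
\]
Summing twice shows that $|\bar a_j|\leq k^C\mathsf e$. Thus
$\|a_{j+1}\|_\infty\leq\|a_{j-1}\|_\infty+k^C\mathsf e$, and one more summation
concludes the proof.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm:conv}}

Let $w_j$ be an approximate orbit, for example the exact one, and set
$a_j:=(-1)^j(w_j-W_j)$. We claim that $a_j$ is negligible for
$j\tau\leq3A\log k$.

Put $N:=N_0+3$ and assume that $\|a_i\|_\infty\leq k^{-N}$ for $i\leq j$, which is
true for $j=1$. Subtracting the equations for $w$ and $W$ and using Lemma
\ref{lem:lap}(3) gives
\begin{equation}\label{eq:der}
\|(h\nabla)^ra_{i+1}\|_\infty\leq\|(h\nabla)^ra_{i-1}\|_\infty
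+C_r\|a_i\|_\infty+O(k^{-\infty}).
\end{equation}
Hence $\|(h\nabla)^ra_i\|_\infty\leq C_r/k$ for $i\leq j$, with constants
independent of $j$. By Lemma \ref{lem:lap}(4) we may thus replace $\mu^{(k)}$ and
$\nu^{(k)}$ by $\mu$ and $\nu$, at a negligible cost. Then Lemma
\ref{lem:lap}(2) shows that the recursion in Proposition \ref{prop:stab} holds
for $i\leq j$, with $\|e_i\|_\infty\leq Ck\|a_i\|_\infty^2+O(k^{-\infty})$.
Therefore
\[
\max_{i\leq j+1}\|a_i\|_\infty\leq Ck^{-2}\max_{i\leq j}\|a_i\|_\infty
+O(k^{-\infty}).
\]
The left hand side is thus $O(k^{-\infty})$, uniformly in $j$. For $k$ large this
closes the induction, and then \eqref{eq:der} proves the claim.

The theorem follows by combining the claim with Propositions \ref{prop:app} and
\ref{prop:hyp}(1), since $\kappa\sim1/(\gamma^2\log k)$. \qed

\begin{rem}
The rate $1/\log k$ is sharp when $\Sigma>0$. Indeed, by Proposition
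\ref{prop:hyp}(1), $\U-u_t=-\kappa(D(u_0)+o(1))$ in the sup-norm when
$t\sim\sqrt\kappa$.
\end{rem}

\subsection{Proof of Corollary \ref{cor:alg}}

We may assume that $N\geq1$. Take $j=2m_k$, so that $u=w_j$, and set
$d_i:=w_{i+1}-w_{i-1}$. By the claim above and \eqref{eq:decay},
\[
\osc d_j+\osc d_{j+1}\leq Ck^{1-\lambda A}+O(k^{-\infty})\leq k^{-N-1}
\]
if $A$ is large enough. Equation \eqref{eq:w} can be rewritten as
\[
T_jw_j=w_{j+1}-(\theta/\omega)d_j,\qquad T_{j+1}w_{j+1}=w_j+d_{j+1}/\omega .
\]
The operator $T_{j+1}$ does not increase the oscillation of a difference, so
$\osc(Su-u)\leq k^{-N-1}$. The measure in the corollary has marginals
$e^{k(Su-u)}\mu^{(k)}$ and $\nu^{(k)}$. Both have mass one, so $Su-u$ vanishes
somewhere. Hence $\|Su-u\|_\infty\leq k^{-N-1}$, which proves the statement about
the marginals. Since $u$ is tame, \eqref{eq:cons} now gives
$\|D(u)\|_\infty\leq C/k$. But $D(u)=D(u)-D(u_\infty)=L(u-u_\infty)$ for an
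operator $L$ as in \eqref{eq:osc}. Applying \eqref{eq:osc} to the
time-independent function $u-u_\infty$ and letting $t\to\infty$ gives
$\osc(u-u_\infty)\leq C/k$. \qed

\section{Resonance: proof of Theorem \ref{thm:inst}}\label{sec:inst}

Fix exponents such that
\[
\frac{\pi^2\gamma^2}{2\Sigma^2}<\eta<\eta_1<\frac18
\]
and set $R:=k^{\eta_1}$. Note that $hR^2+\delta\leq CR^{-2}$. It is enough to
construct the orbit along a subsequence, since the exact orbit can be used for the
remaining values of $k$. We may thus assume that either $\Gamma\to\infty$ or
$\Gamma$ is bounded. In both cases Proposition \ref{prop:app} provides an
approximate orbit $W_j$. We will add a wave packet to it.

\subsection*{Step 1: Choice of a point and a time}

We claim that there is a point $x_0$ and an even integer
$j_0=O(\sqrt{k\log k})$ such that, at $x_0$ and $s_0:=j_0h$,
\begin{equation}\label{eq:beta}
\beta:=|\nabla U'|_U=\frac{\pi+o(1)}{\sqrt{2\eta\log k}} .
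\end{equation}
The quantity $|\nabla U'|_U$ is $O(h)$ at $s=0$ and changes by $O(h)$ at each
step. So it is enough to show that it exceeds $\pi/\sqrt{2\eta\log k}$ somewhere.

If $\Gamma\to\infty$, fix $x_0$ and $t>0$ at which
$\Sigma_1:=|\nabla\dot u_t|_{u_t}>\pi\gamma/\sqrt{2\eta}$. This time is reached
after $2t/\tau=O(\sqrt{k\log k})$ steps, and then
\[
|\nabla U'|_U=\frac\ell2(\Sigma_1+o(1))
\geq\frac{\Sigma_1+o(1)}{\gamma\sqrt{\log k}}.
\]
If $\Gamma$ is bounded, note that $D(u_0)$ is not constant, since $\Sigma>0$. As
$U'=sD(u_0)+O(s^2+h^2)$, we then have $|\nabla U'|_U\geq c>0$ at some fixed
$(s,x_0)$ with $s<s_*$. This proves the claim.

\subsection*{Step 2: The model with constant coefficients}

Set $H:=\nabla F_{s_0}(x_0)$, $y_0:=F_{s_0}(x_0)$ and
$b:=H^{-1/2}\nabla U'(s_0,x_0)$, so that $|b|=\beta$. Consider the following
recursion for functions on $\R^n$, where $\pm$ stands for $(-1)^i$:
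\begin{equation}\label{eq:model}
\phi_{i+1}(X)=-\phi_{i-1}(X\pm b)+2(\mathsf g_I*\phi_i)(X\pm b/2).
\end{equation}
In terms of $\Phi_m:=(\phi_{2m-1},\phi_{2m})$ it reads $\Phi_{m+1}=M\Phi_m$, where
$M$ is the Fourier multiplier
\[
M(\xi)=\begin{pmatrix}-\zeta^2&2\varrho\zeta\\
-2\varrho\zeta&4\varrho^2-\zeta^{-2}\end{pmatrix},\qquad
\zeta:=e^{\sqrt{-1}\,b\cdot\xi/2},\quad\varrho:=e^{-|\xi|^2/2}.
\]
We have $\det M=1$ and
\[
\tr M=2+4\big(\varrho^2-\cos^2(b\cdot\xi/2)\big)\geq-2 .
\]
At $\xi=\pi b/\beta^2$ the cosine vanishes and $\varrho=k^{-\eta+o(1)}$, by
\eqref{eq:beta}. Hence the trace attains a maximum $2\cosh\alpha>2$ at some point
$\xi_*$, and $\alpha\geq k^{-\eta+o(1)}$. All the eigenvalues of all the matrices
$M(\xi)$ have modulus at most $e^\alpha$. By unitary triangularization,
\begin{equation}\label{eq:upper}
\|M(\xi)^m\|\leq C(1+m)e^{\alpha m}\qquad\text{for all }\xi .
\end{equation}

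Put $\vartheta:=b\cdot\xi_*/2$ and $\varrho_*:=\varrho(\xi_*)$. Then
$\sinh^2(\alpha/2)=\varrho_*^2-\cos^2\vartheta$, so that
\[
|\cos\vartheta|<\varrho_*\leq e^{-2\vartheta^2/\beta^2}.
\]
On any compact subset of $]-\pi/2,\pi/2[$ we have
$\cos\vartheta\geq e^{-C\vartheta^2}$. Since $\beta\to0$, this forces
$|\vartheta|\geq\pi/2-o(1)$. It follows that both $\varrho_*$ and $\alpha$ are
equal to $k^{-\eta+o(1)}$, and that $|\xi_*|\asymp\sqrt{\log k}$. Moreover,
$M_*:=M(\xi_*)$ satisfies $\|M_*-I\|\leq C\varrho_*$. Its spectral projections
$\pm(M_*-e^{\mp\alpha})/(2\sinh\alpha)$ thus have norm $k^{o(1)}$, and
\begin{equation}\label{eq:star}
\|M_*^m\|\leq k^{o(1)}e^{\alpha m}.
\end{equation}

Set $J:=\lfloor\alpha^{-1}(\log k)^2\rfloor=k^{\eta+o(1)}$, so that $J/R$ tends to
zero like a power of $k$. Fix $\chi_1\in C_c^\infty(\R^n;[0,1])$ equal to one near
the origin, and let $e_*$ be a unit eigenvector of $M_*$ with eigenvalue
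$e^\alpha$. Define
\[
\Phi_0(X):=c_k\,\mathrm{Re}\big(e_*e^{\sqrt{-1}\,\xi_*\cdot X}\big)\chi_1(X/R),
\]
with $c_k>0$ chosen so that $\|\Phi_0\|_2=R^{-2}e^{-\alpha J}$. Note that $\Phi_0$
is negligible. We claim that
\begin{equation}\label{eq:grow}
\|M^m\Phi_0-e^{\alpha m}\Phi_0\|_2=o(1)\,e^{\alpha m}\|\Phi_0\|_2,\qquad
0\leq m\leq J .
\end{equation}
Indeed, up to a relative $L^2$-error $O(k^{-\infty})$, the Fourier transform of
$\Phi_0$ is a scalar function times $e_*$ on the ball
$|\xi-\xi_*|\leq(JR)^{-1/2}$, a scalar function times $\bar e_*$ on the opposite
ball, and zero elsewhere. The error is controlled by \eqref{eq:upper}. On the
first ball $\|M(\xi)-M_*\|\leq C(JR)^{-1/2}$. Expanding the power and using
\eqref{eq:star} gives
\[
\|M(\xi)^m-M_*^m\|\leq k^{o(1)}e^{\alpha m}
\Big(\big(1+k^{o(1)}(JR)^{-1/2}\big)^J-1\Big)=o(1)\,e^{\alpha m}.
\]
The second ball is treated using $M(-\xi)=\overline{M(\xi)}$. This proves
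\eqref{eq:grow}.

\subsection*{Step 3: Definition of the perturbed orbit}

For $-1\leq i\leq2J$ introduce the moving coordinates
\[
\iota_i(X):=\begin{cases}
x_0+hH^{-1/2}(X-ib/2),&i\text{ even},\\
y_0+hH^{1/2}(X+ib/2),&i\text{ odd}.
\end{cases}
\]
We set $w_j:=W_j+d_j$, where $d_j=0$ for $j<j_0-1$ and
\[
d_{j_0+i}=(-1)^ik^{-1}\phi_i\circ\iota_i^{-1},
\]
extended by zero. Here $(\phi_{-1},\phi_0):=\Phi_0$. The later $\phi_i$ are now
defined by the non-linear recursion
\begin{equation}\label{eq:trunc}
d_{j+1}+\theta d_{j-1}
=\omega k^{-1}\log\big(1+\tilde P_j(e^{-kd_j}-1)\big),\qquad j\geq j_0,
\end{equation}
where $\tilde P_j$ is obtained by multiplying the kernel $p_{W_j}(y,z)$ by
$\chi_1(z/\log k)$. The support of $\phi_i$ grows by $O(\log k)$ at each step. It
thus stays in a ball $|X|\leq CR$, which $\iota_i$ embeds in the torus.

Let $j=j_0+i$. We have $\iota_{i+1}(X)=\iota_{i-1}(X\pm b)$. For $|X|\leq CR$,
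Taylor's formula in space and time and \eqref{eq:leg} give
\[
\begin{aligned}
|G_{jh}(\iota_{i+1}(X))-\iota_i(X+b/2)|&\leq Ch^2R^2\qquad(i\text{ even}),\\
|F_{jh}(\iota_{i+1}(X))-\iota_i(X-b/2)|&\leq Ch^2R^2\qquad(i\text{ odd}).
\end{aligned}
\]
In the same region the covariance matrices in \eqref{eq:P} are within $ChR$ of
$H^{-1}$ and $H$, respectively. Let $\tilde p_i(X,X_1)$ be the integral kernel of
$\tilde P_j$ in the coordinates $\iota_{i+1}$ and $\iota_i$. It follows that, for
$|X_1|\leq CR$,
\[
|\tilde p_i(X,X_1)-\mathsf g_I(X\pm b/2-X_1)|\leq ChR^2(1+|X-X_1|)^{-n-1}.
\]
Moreover, by Lemma \ref{lem:lap}(2), $\tilde p_i$ and each of its $X$-derivatives
are bounded by a Gaussian in $X-X_1$.

Assume that $\|\phi_i\|_\infty\leq1$. Then the logarithm in \eqref{eq:trunc}
differs from $-\tilde P_j(kd_j)$ by at most $C\tilde P_j(k^2d_j^2)$. In the
$X$-variable the $L^2$-norm of this error is at most
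$C\|\phi_i^2\|_1=C\|\phi_i\|_2^2$. Consequently \eqref{eq:model} holds up to an
error whose $L^2$-norm is at most
\begin{equation}\label{eq:err}
C\big(R^{-2}+\|\phi_i\|_2\big)\big(\|\phi_{i-1}\|_2+\|\phi_i\|_2\big).
\end{equation}
Differentiating \eqref{eq:trunc} and using the Cauchy-Schwarz inequality also
gives
\begin{equation}\label{eq:sup}
\|\nabla^r\phi_{i+1}\|_\infty\leq\|\nabla^r\phi_{i-1}\|_\infty
+C_r\|\phi_i\|_2,\qquad r\geq0 .
\end{equation}

\subsection*{Step 4: Growth of the perturbation}

Let $m<J$ and assume that $\|\Phi_l\|_2\leq2e^{\alpha l}\|\Phi_0\|_2$ for
$l\leq m$. These norms are at most $2R^{-2}$. Applying \eqref{eq:err} and
\eqref{eq:sup} successively shows that $\|\phi_i\|_2\leq CR^{-2}$ and
\begin{equation}\label{eq:small}
\|\nabla^r\phi_i\|_\infty\leq C_rJR^{-2}=o(1),\qquad i\leq2m+2 .
\end{equation}
In particular, the assumption $\|\phi_i\|_\infty\leq1$ is satisfied at each step.
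By \eqref{eq:err} we get
$\|\Phi_{l+1}-M\Phi_l\|_2\leq CR^{-2}\|\Phi_l\|_2$ for $l\leq m$. Duhamel's
formula and \eqref{eq:upper} now give
\[
\|\Phi_{m+1}-M^{m+1}\Phi_0\|_2\leq CJ^2R^{-2}e^{\alpha m}\|\Phi_0\|_2 .
\]
Since $J/R\to0$, this and \eqref{eq:grow} close the induction. They also show
that
\begin{equation}\label{eq:final}
\|\Phi_J-e^{\alpha J}\Phi_0\|_2=o(R^{-2}).
\end{equation}

\subsection*{Step 5: Conclusion}

First, $w_j$, for $j\leq j_0+2J$, is an approximate orbit. Inserting $\Phi_0$
causes a negligible error, by Lemma \ref{lem:lap}(3). The kernel of
$P_j-\tilde P_j$ is negligible, by the Gaussian bounds in Lemma \ref{lem:lap}(2).
Hence \eqref{eq:trunc} implies \eqref{eq:w} up to negligible errors, for the
measures $\mu$ and $\nu$. By \eqref{eq:small} and Lemma \ref{lem:lap}(4) the same
holds for $\mu^{(k)}$ and $\nu^{(k)}$. One further exact half step completes the
last pair $(u_m^{(k)},v_m^{(k)})$.

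Next, by \eqref{eq:final}, the part of $\Phi_J$ with frequencies $|\xi|\geq1$ has
$L^2$-norm at least $R^{-2}/2$. Since $\Phi_J$ is supported in $|X|\leq CR$, it
follows that $\|\nabla^r\Phi_J\|_\infty\geq cR^{-2-n/2}$. In the original
coordinates this means that
\[
\max_j\|\nabla^rd_j\|_\infty\geq c\,k^{r/2-1-\eta_1(2+n/2)}.
\]
As $\eta_1<1/8$, the exponent is positive when $r\geq5/2+n/8$. Since
$\nabla^rW_j$ is bounded, this proves the theorem. \qed

\section{Outlook}\label{sec:out}

The range $\Sigma/(2\pi)\leq\gamma\leq\Sigma/\pi$ is left open. Heuristically, the
resonant frequency drifts as the flow evolves, which limits the time during which
a given wave packet can grow. The exact constant may therefore depend on finer
properties of $u_t$ than its speed.

Theorem \ref{thm:inst} concerns approximate orbits and higher derivatives. It does
not assert that the unperturbed iteration diverges in the sup-norm, and it would
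be interesting to know what the iteration does once the resonant oscillations
have saturated. It is also natural to ask for an extension to the compact
manifolds and cost functions considered in \cite[Section 5]{ber}.

\appendix

\section{Proof of Lemma \ref{lem:lap} (the Laplace method)}\label{app:A}

Unfold the integral defining $T_\mu u(y)$ to $\R^n$ and write the variable of
integration as $x+hz$, where $x=G_u(y)$. By Taylor's formula,
\begin{gather*}
T_\mu u(y)=u^c(y)+k^{-1}\log\int(2\pi)^{-n/2}e^{-Q-f(x+hz)}dz,\\
Q:=\int_0^1(1-\varsigma)H_u(x+\varsigma hz)z\cdot z\,d\varsigma .
\end{gather*}
We have $|z|^2/C\leq Q\leq C|z|^2$, and all derivatives of $Q$ with respect to
$(x,z,h)$ grow at most polynomially in $z$. The integral is thus a smooth function
of $(x,h)$ for $|h|\leq1$, with uniform bounds. It is even in $h$, as is seen by
replacing $z$ with $-z$. Expanding in $h$ gives (1). Taking $p_u$ to be the
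normalized integrand gives (2).

Next, keep $y$ and $x$ fixed and let $|Y|\leq1$. The same computation gives
\[
kT_\mu(u+a)(y+hY)=c(Y)+\log\int e^{Y\cdot z-Q-f(x+hz)-ka(x+hz)}dz,
\]
where $c(Y)$ does not depend on $a$. For $\mu^{(k)}$ the integral is replaced by
its Riemann sum over a translated lattice of edge-length at most $k^{-\eta_0}$,
divided by the normalizing constant of $\mu^{(k)}$. That constant is
$1+O(k^{-\infty})$. If $k\|a\|_\infty\leq1$, then the integral and the sum are
bounded from below, and their $Y$-derivatives are bounded. Replacing $a$ by zero
changes each of these quantities by at most $C_rk\|a\|_\infty$. This proves (3).

Under the assumption in (4), the integrand and its $Y$-derivatives range over a
bounded set of Schwartz functions of $z$. By the Poisson summation formula the
Riemann sums then differ from the integrals by $O(k^{-\infty})$. This proves (4).
\qed

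\section{Proof of Proposition \ref{prop:hyp} (the hyperbolic equation)}
\label{app:B}

Write the equation as $\kappa\ddot\U+\dot\U=\mathcal F(x,Z)$, where
\[
Z:=(\nabla\U,\nabla^2\U,\sqrt\kappa\,\nabla\dot\U),\qquad
\mathcal F:=D(\U)+\tfrac12|\sqrt\kappa\,\nabla\dot\U|_\U^2 .
\]
Its linearization is $\mathcal Lw=\square w+(\nabla g\circ F_\U)\cdot\nabla w$,
where
\begin{gather*}
\square w:=\kappa\ddot w+\dot w-a^{ij}\partial_i\partial_jw
-\kappa B\cdot\nabla\dot w,\\
B:=H_\U^{-1}\nabla\dot\U,\qquad a:=H_\U^{-1}-\tfrac\kappa2B\otimes B .
\end{gather*}
The equation is strictly hyperbolic as long as $a>0$. We will use two standard
facts. The first is local existence for fully non-linear strictly hyperbolic
equations of second order \cite[Ch.~16, Sect.~3]{ta}. Smooth data give a unique
smooth local solution, depending continuously on the data and on parameters. It
can be continued as long as the hyperbolicity is uniform and a fixed, sufficiently
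high Sobolev norm of $(\U,\dot\U)$ stays bounded. The second consists of the Moser
estimates \cite[Ch.~13, Sect.~3]{ta}. If $Z$ is bounded in $C^1$ and takes values
in a compact subset of the domain of $\mathcal F$, then, for
$1\leq|\alpha|\leq r$,
\begin{equation}\label{eq:moser}
\|\mathcal F\|_{H^{r-1}}
+\|\partial^\alpha\mathcal F-\mathcal F_Z\,\partial^\alpha Z\|_2
\leq C_r(1+\|Z\|_{H^{r-1}}).
\end{equation}

\subsection{The energy estimate}

Set $N_r(w)^2:=\|\nabla w\|_{H^r}^2+\kappa\|\nabla\dot w\|_{H^{r-1}}^2$.

\begin{lem}\label{lem:en}
Assume that $a\geq cI$ and that $a,\nabla a,\dot a,B,\nabla B$ are bounded. Assume
also that
\[
\|\square\partial^\alpha w\|_2\leq C(N_r(w)+\Theta(t)),\qquad1\leq|\alpha|\leq r .
\]
Then, for $\kappa$ small and with constants independent of $\kappa$ and $t$,
\[
N_r(w)^2(t)\leq Ce^{-2t}N_r(w)^2(0)
+C\int_0^te^{-2(t-t_1)}\big((\osc w)^2+\Theta^2\big)dt_1 .
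\]
\end{lem}

\begin{proof}
Take $\Lambda\geq1$ with $\kappa\Lambda\leq1/8$. For $v=\partial^\alpha w$ set
\[
\mathcal H(v):=\int\kappa\dot v^2+a\nabla v\cdot\nabla v
+\Lambda(2\kappa v\dot v+v^2).
\]
This is comparable to
$\kappa\|\dot v\|_2^2+\|\nabla v\|_2^2+\Lambda\|v\|_2^2$. Multiplying $\square v$
by $2(\dot v+\Lambda v)$ and integrating by parts gives
\begin{align*}
\frac{d}{dt}\mathcal H(v)={}&-\int(2-2\kappa\Lambda
+\kappa\operatorname{div}B)\dot v^2
-\int(2\Lambda a-\dot a)\nabla v\cdot\nabla v\\
&-2\kappa\Lambda\int\dot v\operatorname{div}(Bv)
+2\int(\square v-\partial_ja^{ij}\partial_iv)(\dot v+\Lambda v)\\
\leq{}&-\|\dot v\|_2^2-(2c\Lambda-C)\|\nabla v\|_2^2
+C\Lambda^2\|v\|_2^2+C\|\square v\|_2^2,
\end{align*}
with $C$ independent of $\Lambda$. Let $\mathcal H_r$ be the sum of
$\mathcal H(\partial^\alpha w)$ over $1\leq|\alpha|\leq r$. Choosing first
$\Lambda$ large and then $\kappa$ small we get
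\[
\dot{\mathcal H}_r+2\mathcal H_r\leq-\|\nabla^2w\|_{H^{r-1}}^2
+C\|\nabla w\|_{H^{r-1}}^2+C\Theta^2 .
\]
By interpolation the right hand side is at most $C(\osc w)^2+C\Theta^2$. Since
$\mathcal H_r$ is comparable to $N_r(w)^2$, the lemma follows.
\end{proof}

\subsection{Long-time existence and proof of (1)}

Fix $c_0>0$ so small that the first inequality below implies a uniform positive
lower bound on $H_\U$. Consider the largest interval on which the solution exists
and satisfies
\begin{equation}\label{eq:boot}
\|\nabla(\U-u_t)\|_{C^2}\leq c_0,\qquad
\|\dot\U\|_{C^2}\leq1+\sup_t\|\dot u_t\|_{C^2}.
\end{equation}
There $Z$ is bounded in $C^1$ and
$\kappa\nabla\ddot\U=\nabla\mathcal F-\nabla\dot\U$ is bounded. So $a$ and $B$
satisfy the assumptions of Lemma \ref{lem:en} when $\kappa$ is small. By
\eqref{eq:moser} the lemma applies to $w=\U$ with $\Theta=1$. Since $\osc\U$ is
bounded we get $N_r(\U)\leq C_r$ for $\kappa\leq\kappa_r$. Thus $\U$ is tame and
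$\mathcal F=O(1)$. The formula
\[
\dot\U(t)=\kappa^{-1}\int_0^te^{-(t-t_1)/\kappa}\mathcal F(t_1)\,dt_1
\]
shows that $\dot\U=O(1)$, and hence that $\kappa\ddot\U=O(1)$ and
$\partial_t\mathcal F=O(1)$. The same formula then gives
$\dot\U=(1-e^{-t/\kappa})\mathcal F+O(\kappa)$.

The function $z:=\U+\kappa\dot\U$ satisfies
$\dot z=\mathcal F=D(z)+O(\kappa)$ and $z(0)=u_0$. Hence $z-u_t$ solves an
equation as in \eqref{eq:osc}, with zero initial value and
$\|\phi\|_\infty\leq C\kappa$. By \eqref{eq:osc} and the maximum principle,
\[
\osc(z-u_t)\leq C\kappa,\qquad|z-u_t|\leq C\kappa t .
\]
Thus $\osc(\U-u_t)\leq C\kappa$, and interpolation gives
$\nabla(\U-u_t)=o(1)$. It follows that $\mathcal F=\dot u_t+o(1)$. For $\kappa$
small both inequalities in \eqref{eq:boot} are thereby improved by a fixed amount.
Hence the interval is all of $[0,\infty[$, and (1) is proved.

\subsection{Exponential decay and proof of (2)}

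Set $L:=a^{ij}\partial_i\partial_j-(\nabla g\circ F_\U)\cdot\nabla$ and let
$\lambda$ be the corresponding constant in \eqref{eq:osc}. Let
$\lambda_1\in\{0,\lambda\}$ and $r>n/2+2$. We first show that, if
$\mathcal Lw=\phi$ and $\kappa\leq\kappa_r$, then
\begin{equation}\label{eq:lin}
\begin{gathered}
N_r(w)+\|\dot w\|_{H^{r-1}}\leq CYe^{-\lambda_1t},\\
Y:=N_r(w)(0)+\|\dot w(0)\|_{H^{r-1}}+\sup_te^{\lambda_1t}\|\phi\|_{H^r}.
\end{gathered}
\end{equation}
Let $X$ be the supremum of $e^{\lambda_1t}N_r(w)$ over a bounded interval $[0,T]$.
The function $z:=w+\kappa\dot w$ satisfies
\[
\dot z=Lz+\phi+\kappa(B\cdot\nabla-L)\dot w .
\]
By the Sobolev embedding, both the sup-norm of the last term and $\osc(z-w)$ are
at most $C\sqrt\kappa\,N_r(w)$. Hence \eqref{eq:osc} gives
$e^{\lambda_1t}\osc w\leq C(Y+\sqrt\kappa X)$. Since the coefficients of
$\mathcal L$ are $O(1)$, Lemma \ref{lem:en} applies with
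$\Theta=\|\phi\|_{H^r}$. It yields $X\leq C(Y+\sqrt\kappa X)$, and so $X\leq CY$.
The bound on $\dot w$ follows by integrating
\begin{equation}\label{eq:ode}
\kappa\ddot w+\dot w=Lw+\kappa B\cdot\nabla\dot w+\phi,
\end{equation}
whose right hand side has $H^{r-1}$-norm at most $CYe^{-\lambda_1t}$. This proves
\eqref{eq:lin}.

Now $w=\dot\U$ solves $\mathcal Lw=0$, with $w(0)=0$ and
$\dot w(0)=D(u_0)/\kappa$. By \eqref{eq:lin} each $C^r$-norm of $\nabla\dot\U$ and
$\ddot\U$ is at most $\kappa^{-C}e^{-\lambda t}$. Repeated differentiation of
\eqref{eq:ode} gives such bounds for the higher time derivatives. Thus $\nabla\U$,
$\dot\U$ and the coefficients of $\mathcal L$ are moderate.

Finally, let $w$ be as in (2) and set $\phi:=\mathcal Lw$. By \eqref{eq:lin} with
$\lambda_1=0$, each $C^r$-norm of $\nabla w$ and $\dot w$ is at most
$\kappa^{-C}$. Moreover,
\[
\mathcal L\dot w=\dot\phi+\dot Lw+\kappa\dot B\cdot\nabla\dot w,
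\]
where $\dot L$ is obtained by differentiating the coefficients of $L$. Each
$C^r$-norm of the right hand side is at most $\kappa^{-C}e^{-\lambda t}$, and
$\ddot w(0)$ is controlled by \eqref{eq:ode}. Applying \eqref{eq:lin} to $\dot w$
with $\lambda_1=\lambda$ gives the decay of $\nabla\dot w$ and $\ddot w$. The
higher time derivatives are again obtained by differentiating \eqref{eq:ode}. \qed

\end{document}
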